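# A Deterministic Approximation Scheme for Min-Sum Clustering with Size Constraints and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of splitting $n$ points into $k$ clusters with the least total distance inside clusters. Each cluster may have its own lower and upper size bound, and up to $z$ points may be discarded. We give a deterministic $(1+\epsilon)$-approximation algorithm that violates none of these constraints and runs in time $2^{O(k\epsilon^{-2}\log^2((k+z)/\epsilon))}\,n^2$. The distance may be any metric or any fixed power of a metric, such as squared Euclidean distance. Randomization lowers the factor $n^2$ to $n^{1+o(1)}$. The best earlier scheme for metrics is randomized, allows neither size bounds nor outliers, and is doubly exponential in $k$. The factor $n^2$ is optimal for deterministic algorithms, and the dependence on $z$ is essentially optimal under the Exponential Time Hypothesis.

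## 1 Introduction

**Problem statement and motivation.** Let $V$ be a set of $n$ points with a distance function $\delta$. Min-Sum $k$-Clustering asks for a partition of $V$ into clusters $C_1,\dots,C_k$ minimizing $\sum_i\sum_{x,y\in C_i}\delta(x,y)$. We take $\delta=d^p$, where $d$ is an arbitrary metric and $p>0$ is fixed. The two classical cases are metric distance and squared Euclidean distance.

Often the partition is restricted. Clusters may have capacities or prescribed sizes, some points may be labelled in advance, and some may be noise. We therefore add a class $C_0$ of *outliers*, which costs nothing. The input gives integers $0\le\ell_i\le u_i\le n$ for $i=0,\dots,k$, and a set of allowed labels for each point. A partition $(C_0,\dots,C_k)$ is *admissible* if every point has an allowed label and $\ell_i\le |C_i|\le u_i$ for all $i$. We write $z=u_0$ and seek an admissible partition of least cost. The classical problem has $z=0$ and no other restriction.

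**Our results.** Put $\Lambda=(k+z)/\epsilon$. We give a deterministic algorithm that finds an admissible partition of cost at most $1+\epsilon$ times the optimum in time
$$2^{O(k\epsilon^{-2}\log^2\Lambda)}\cdot n^2$$
(Theorem 14). A randomized version takes time $2^{O(k\epsilon^{-2}\log^2\Lambda)}\cdot n^{1+o(1)}$ (Theorem 16). The sum of the cluster costs can be replaced by their maximum, or by any monotone symmetric norm (Corollary 15).

For fixed $\epsilon$, the deterministic time is polynomial if $z=0$ and $k=O(\log n/(\log\log n)^2)$. For fixed $\epsilon$ and $k$, it is polynomial if $z\le 2^{O(\sqrt{\log n})}$, and quasi-polynomial for every $z$.

Two short arguments show that the dependence on $n$ and $z$ leaves little room. A deterministic scheme must read $\Omega(n^2)$ distances, even for the classical problem with $k=2$. Under the Exponential Time Hypothesis (ETH), $\log^2 z$ in the exponent cannot be replaced by a smaller power of $\log z$. We do not claim that the dependence on $k$ and $\epsilon$ is optimal.

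**Related work.** Our starting point is the paper of Fernandez de la Vega, Karpinski, Kenyon, and Rabani [11], which extended Indyk's scheme for $k=2$ [20] to every fixed $k$. Its main theorem is a randomized scheme for the classical metric problem with running time $O(n^{2k}+n^{k+1}2^{\tilde O(1/\epsilon^{3k+1})})$; see also [12]. It gives a separate deterministic $n^{O(k/\epsilon^4)}$ time scheme for squared Euclidean distance.

Czumaj and Sohler [9] removed $k$ from the exponent of $n$, at the price of approximation factor $4+\epsilon$. Recently Karthik, Lee, Rabani, Schwiegelshohn, and Zhou [22] obtained factor $1+\epsilon$ for metrics in randomized time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. This is the result closest to ours. For squared Euclidean distance the same authors [21] obtained randomized time $n^{1+o(1)}2^{O(k^2\epsilon^{-12}\log^2(k/\epsilon))}$ times the dimension. Both results concern the classical problem, and Theorem 16 improves both bounds.

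For prescribed cluster sizes, Guttmann-Beck and Hassin [16] gave a factor 2 approximation in time $n^{O(k)}$. The schemes in [10] handle size constraints when the distance *between* the parts is minimized. Outliers have been treated through penalties [18] and through bicriteria constant factor guarantees [4], and [11] also gives bicriteria guarantees. For general metrics we know of no earlier $f(k,\epsilon)n^{O(1)}$ time scheme that is deterministic, or that respects size bounds.

The metric schemes of [11, 22] group clusters that are close to each other and apply a Max-Cut scheme within each group. We instead control the cost of each cluster separately. We compute a few *landmarks* such that a set whose total distance to each landmark is not much greater than that of a cluster $C$ does not cost much more than $C$. These are linear packing conditions, and they can be combined with exact size bounds. The main new steps are the deterministic construction of landmarks and its two consequences (Lemmas 10–12).

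Several ingredients are borrowed.

- Our first step combines the successive sampling of Mettu and Plaxton [24] with greedy selection of disjoint balls [23]. The approximate centers it yields are of the kind used in [22]. The rough estimate of the optimum follows [16].
- Weighting points by distance appears in [13]. Our normalization is a variant of the sphericalization of Bonk and Kleiner [6].
- Guessing sparse averages in order to linearize a quadratic objective rests on Maurey's argument [25] and on [3, 5]. Expanders were used for deterministic quadratic time algorithms on dense graphs in [14].
- We round by the pipage method [1, 15] with a concave pessimistic estimator [17].

## 2 Preliminaries

We write $\delta(x,Y)=\sum_{y\in Y}\delta(x,y)$, $\delta(X,Y)=\sum_{x\in X}\delta(x,Y)$, and $\delta(X)=\delta(X,X)$. We also write $\operatorname{dist}(x,Y)=\min_{y\in Y}\delta(x,y)$. The cost of a partition is $\sum_{i\ge1}\delta(C_i)$, and $\mathrm{OPT}$ is the least cost of an admissible partition. We assume that one exists, which can be checked by Proposition 5. Distinct points may be at distance zero.

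As in [11, 22], time is the number of arithmetic operations, comparisons, and evaluations of $\delta$. Hidden constants depend only on $p$. Since $d^{p/\lceil p\rceil}$ is a metric, we may assume that $p$ is a positive integer. We also assume that $1/\epsilon$ is an integer and $\epsilon\le1/10$. We prove factor $1+O(\epsilon)$ and rescale $\epsilon$ at the end. Put
$$B=(2p/\epsilon)^p,\qquad L=8kB,\qquad G=16(k+z),\qquad \kappa=2^{3p+5}.$$
A *scale* is a power of two $m$ with $1\le m<2n$. For a scale $m$ let $\Lambda_m=\Lambda\log_2(8n/m)$.

### 2.1 Properties of Powers of Metrics

**Proposition 1.** For all points $x,y,c$ we have $\delta(x,y)\le2^{p-1}(\delta(x,c)+\delta(c,y))$. For every $C\subseteq V$,

(a) $|C|\,\delta(x,y)\le 2^{p-1}(\delta(x,C)+\delta(y,C))$;

(b) $\delta(c,C)\le2^{p-1}(|C|\,\delta(c,x)+\delta(x,C))$;

(c) $\delta(C)\le2^p|C|\,\delta(c,C)$.

**Proof:** The first inequality follows from the triangle inequality for $d$ and the convexity of $t^p$. The others follow by summing it over $C$ or $C\times C$. □

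**Definition:** A *frame* is a triple $(c,m,r)$, where $c\in V$, $m$ is a scale, and $r>0$. Its *weights* and its *kernel* are
$$b(x)=\max\{1,\delta(x,c)/r\},\qquad K(x,y)=\frac{\delta(x,y)}{2^p\,r\,b(x)b(y)}.$$
A set $S$ *fits* the frame if $b(S)=\sum_{x\in S}b(x)\le5m$. The *profile* of $S$ is the function
$$f_S(x)=\frac1m\sum_{y\in S}b(y)K(x,y).$$
Points $x,x'$ are *twins* if $|K(x,y)-K(x',y)|\le\epsilon$ for all $y\in V$.

A frame describes a cluster of about $m$ points at average distance about $r$ from $c$. We view $K$ as a symmetric matrix. By definition,
$$\delta(S,S')=2^p\,rm\sum_{x\in S}b(x)f_{S'}(x).\tag{1}$$

**Proposition 2.** The entries of $K$ lie in $[0,1]$. Points $x,x'$ are twins if $\delta(x,x')\le r/B$, and also if $b(x),b(x')>B$.

**Proof:** Rescale so that $r=1$. Let $\theta=B^{-1/p}=\epsilon/(2p)$, $\beta(x)=\max\{1,d(x,c)\}$, and
$$\eta(x,y)=\frac{d(x,y)}{2\beta(x)\beta(y)}.$$
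Then $K=\eta^p$, and $\eta\le1$ because $d(x,y)\le\beta(x)+\beta(y)$. As $t^p$ is $p$-Lipschitz on $[0,1]$, it suffices to show $|\eta(x,y)-\eta(x',y)|\le2\theta$.

In the first case $d(x,x')\le\theta$, so $|\beta(x)-\beta(x')|\le\theta$, and
$$|\eta(x,y)-\eta(x',y)|\le\frac{|d(x,y)-d(x',y)|}{2\beta(x)\beta(y)}+\eta(x',y)\frac{|\beta(x')-\beta(x)|}{\beta(x)}\le\frac{3\theta}2 .$$
In the second case $\beta(x)=d(x,c)>1/\theta$ and $|d(x,y)-\beta(x)|\le\beta(y)$. Hence $\eta(x,y)$ is within $\theta/2$ of $1/(2\beta(y))$. The same holds for $x'$. □

### 2.2 Two Estimates

The first estimate absorbs logarithmic factors in running times.

**Proposition 3.** If $2\le a\le\Lambda^{O(1)}$ and $y\ge1$, then $a\ln^2(\Lambda y)=O(a\log^2\Lambda+\sqrt y)$.

**Proof:** The left side is at most $2a\ln^2\Lambda+2a\ln^2y$. If $y\le a^4$, then $\ln y=O(\log\Lambda)$. Otherwise $a\ln^2y\le y^{1/4}\ln^2y=O(\sqrt y)$. □

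**Proposition 4.** Let $N$ be a perfect square and $0<\zeta\le1/2$. In time $N\zeta^{-O(1)}$ one can build a regular multigraph on $N$ vertices, of degree $\Delta\le\zeta^{-O(1)}$, with the following property. Let $\Gamma(v)$ be the multiset of neighbors of $v$. For every function $F$ on the vertices with $|F|\le H$, a uniformly random vertex $v$ satisfies
$$\mathbb E\Big(\frac1\Delta\sum_{y\in\Gamma(v)}F(y)-\frac1N\sum_yF(y)\Big)^2\le\zeta^2H^2.$$

**Proof:** The explicit 8-regular Margulis–Gabber–Galil graph on $N$ vertices has all nontrivial eigenvalues at most $5\sqrt2<8$ in absolute value [19, Section 8]. A power of order $O(\log(1/\zeta))$ has nontrivial normalized eigenvalues at most $\zeta$ in absolute value. Apply its normalized adjacency matrix to $F$ minus its mean. □

### 2.3 Assignments with Packing Constraints

A *bin system* consists of $n$ points, $\nu$ bins with integer lower and upper bounds in $[0,n]$, and a set of allowed point–bin pairs. An assignment is *valid* if it puts every point in one allowed bin and respects all bounds. We identify it with its 0–1 vector $y=(y_{x,j})$.

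**Proposition 5.** Given costs on the pairs, one can find a valid assignment of least cost, or determine that there is none, in deterministic time $n(\nu\log n)^{O(1)}$.

**Proof:** If the upper bounds sum to less than $n$, there is none. Otherwise split a bin with bounds $\ell,u$ into two sinks with demands $\ell$ and $u-\ell$. Balance supply and demand with dummy unit sources, which may use only sinks of the second kind, at no cost. Give forbidden pairs a prohibitive cost.

This is a transportation problem with $N\le\nu n$ sources and $M=2\nu$ sinks. Brenner's algorithm [8] solves it in time $O(NM^2(\log N+M\log M))$. A fractional optimum can be made integral at no loss by the shifting procedure in the next proof, applied to the linear cost. □

A *test* $e$ consists of a bin $j(e)$, coefficients $a_e(x)\ge0$, and a target $g_e\in[0,2]$. Its *load* is $\lambda_e(y)=\sum_xa_e(x)y_{x,j(e)}$.

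**Lemma 6.** Consider a bin system with $E$ tests whose coefficients are at most $1/s$, where $s\ge\epsilon^{-2}\ln E$. In deterministic time $n(\nu E\epsilon^{-1}\log n)^{O(1)}$ one can either find a valid assignment with $\lambda_e\le g_e+7\epsilon$ for all $e$, or correctly report that no valid assignment has $\lambda_e\le g_e$ for all $e$.

**Proof:** We first find a fractional solution. The multiplicative weights method [2] has the following guarantee. In round $t$ it chooses a probability vector $\pi^t\in\mathbb R^E$ and then receives a vector $v^t\in[-W,W]^E$. After $O(W^2\epsilon^{-2}\log(2E))$ rounds, each coordinate of the average of the $v^t$ exceeds the average of $\langle\pi^t,v^t\rangle$ by at most $\epsilon$.

In round $t$, use Proposition 5 to find a valid $y^t$ minimizing $\sum_e(\pi^t_e+\epsilon/E)\lambda_e(y)$. If there is none, or the minimum exceeds $\sum_e(\pi_e^t+\epsilon/E)g_e$, report infeasibility. Otherwise
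$$\sum_e(\pi^t_e+\epsilon/E)\lambda_e(y^t)\le\langle\pi^t,g\rangle+2\epsilon\le3.$$
Loads are nonnegative. So $v^t=\lambda(y^t)-g$ has entries in $[-W,W]$ for $W=3E/\epsilon$, and $\langle\pi^t,v^t\rangle\le2\epsilon$. The average $\bar y$ of the $y^t$ therefore has $\lambda_e(\bar y)\le g_e+3\epsilon$ for all $e$.

To round $\bar y$, put
$$\Pi_e(y)=\prod_x\big(1+\epsilon s\,a_e(x)\,y_{x,j(e)}\big),\qquad\Psi(y)=\sum_e\frac{\Pi_e(y)}{\Pi_e(\bar y)}.$$
Start with $y=\bar y$, where $\Psi=E$. In the bipartite graph of pairs with fractional value, find a simple cycle, or a simple path whose two ends have degree one. Such ends are bins, because the values at a point sum to 1. Add $\theta$ and $-\theta$ alternately along it, with $\theta$ in the largest interval that keeps all values in $[0,1]$.

This shift preserves the totals at points and at interior bins. The total at an end bin stays between the same two consecutive integers, so it respects the bounds. At each bin at most two values change, and if two change they move in opposite directions. Thus every $\Pi_e$ is concave in $\theta$, and one endpoint of the interval does not increase $\Psi$. Move to that endpoint, which makes another value integral, and repeat. There are at most $n\nu$ shifts. Each involves at most $2\nu$ pairs and takes $(\nu E)^{O(1)}$ operations if the products are maintained.

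The final $y$ is valid and has $\Psi(y)\le E$. Since $(1+\epsilon)^\alpha\le1+\epsilon\alpha$ for $\alpha\in[0,1]$,
$$(1+\epsilon)^{s\lambda_e(y)}\le\Pi_e(y)\le E\,\Pi_e(\bar y)\le E\exp(\epsilon s\lambda_e(\bar y)).$$
Using $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, we get $\lambda_e(y)\le(1+\epsilon)(g_e+4\epsilon)\le g_e+7\epsilon$. □

## 3 A Deterministic Approximation Scheme

The algorithm builds a small family of frames, one of which suits each optimal cluster. In each frame it computes landmarks and a short list of possible profiles on them. It then guesses a frame and a profile for each cluster and solves an assignment problem. The subroutine $\operatorname{Land}$ is described in Lemma 10.

1. **Anchors.** Put $R_0=V$. For $j=0,1,\dots$, while $t=|R_j|>0$, do the following. For $x\in R_j$, let $\rho_j(x)$ be the least number such that at least $t/G$ points $y\in R_j$ have $\delta(x,y)\le\rho_j(x)$. Scan $R_j$ in nondecreasing order of $\rho_j$. Put $x$ into $A_j$ if $\delta(x,a)>2^p\rho_j(x)$ for every $a$ already in $A_j$. Obtain $R_{j+1}$ by removing the $\lceil t/2\rceil$ points with least $\operatorname{dist}(x,A_j)$.

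   For a scale $m$, let $A(m)$ be the union of the sets $A_j$ with $|R_j|>m/4$.

2. **A rough estimate.** For all choices of scales $m_i$ and points $c_i\in A(m_i)$, $i=1,\dots,k$, minimize $\sum_{i\ge1}m_i\delta(c_i,S_i)$ over admissible partitions with $|S_i|\le m_i$, using Proposition 5. Let $T$ be $2^p$ times the least value found. If $T=0$, output the corresponding partition and stop.

3. **Landmarks and lists.** Consider all frames $(c,m,r)$ with $c\in A(m)$ and $rm^2\in\{jT/k: j=1,\dots,2\kappa k\}$. From now on, "frame" means one of these. In each frame compute the following.

   - The set $U=\{x\in R:b(x)\le B\}$, where $R$ is the first set $R_j$ of size at most $Lm$ (possibly empty).
   - The set $P_0$, consisting of $A(m)$ and one point with $b(x)>B$ if there is one.
   - The landmarks $Q=\operatorname{Land}(P_0)$, and the set $J=\operatorname{Land}(Q)$.
   - The *list* $\mathcal L\subseteq\mathbb R^Q$ of all averages of $\lceil13\epsilon^{-2}\ln(4|Q|)\rceil$ vectors, with repetition, from
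     $$Z=\{0\}\cup\{(5K(q,y))_{q\in Q}:y\in J\}.$$

4. **Candidates.** Let $s=\lceil\epsilon^{-2}\ln(k(1+\max|Q|))\rceil$, with the maximum taken over all frames. In a frame, call $x$ *light* if $b(x)\le m/s$, and *heavy* if $m/s<b(x)\le2m$. Each heavy point of $U$ has a *type* of its own. The type of a heavy point $x\notin U$ is the pair formed by $\lfloor s\,b(x)/(\epsilon m)\rfloor$ and a fixed twin of $x$ in $P_0$ (see Corollary 9).

   Enumerate all ways to choose, for each $i=1,\dots,k$, a frame $(c_i,m_i,r_i)$, a vector $g_i$ from its list, and a sequence of $h_i\le\min\{2s,u_i\}$ of its types. Subscript $i$ refers to the $i$th frame. Create the following bins, each open only to points for which its label is allowed:

   - a bin with label 0 and bounds $\ell_0,u_0$;
   - for each entry of the $i$th sequence, a bin with label $i$ that takes exactly one heavy point of that type;
   - for each $i\ge1$, a bin with label $i$ for the light points of frame $i$, with bounds $\max\{0,\ell_i-h_i\}$ and $u_i-h_i$.

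   On the contents $X$ of the $i$th light bin impose the tests
   $$b_i(X)/m_i\le2,\qquad f_X(q)\le\min\{2,\,g_i(q)+33\epsilon\}\quad(q\in Q_i),\tag{2}$$
   where the profile is taken in frame $i$. Apply Lemma 6. If it returns an assignment, let $S_i$ be the set of points in bins with label $i$. Keep $(S_0,\dots,S_k)$ as a *candidate* if $S_i$ fits frame $i$ for all $i\ge1$.

5. **Selection.** Maintain a table with one entry for each frame and each vector in its list. For each candidate and each $i\ge1$, find a vector of $\mathcal L_i$ within $33\epsilon$ of $f_{S_i}$ at every point of $Q_i$. If its entry is empty, compute $\delta(S_i)$ and store it there. Let $\mathrm{est}_i$ be the stored value plus $2^{p+11}\epsilon r_im_i^2$. Output a candidate minimizing $\sum_i\mathrm{est}_i$.

The coefficients in (2) are at most $1/s$, so Lemma 6 applies. Every candidate is admissible by construction.

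## 4 Analysis of the Deterministic Algorithm

We begin with the anchors. The scan in step 1 guarantees that
$$\operatorname{dist}(x,A_j)\le2^p\rho_j(x)\qquad\text{for all }x\in R_j.\tag{3}$$
By Proposition 1 and the order of the scan, the balls $\{y\in R_j:\delta(a,y)\le\rho_j(a)\}$ for $a\in A_j$ are disjoint. So $|A_j|\le G$. As $|R_j|\le n/2^j$, we get $|A(m)|\le G\log_2(8n/m)=O(\Lambda_m)$.

**Lemma 7.** Every $x\in R_j\setminus R_{j+1}$ has $\operatorname{dist}(x,A_j)\le2^{p+6}k\,\mathrm{OPT}/|R_j|^2$.

**Proof:** Let $t=|R_j|$. If $t\le G$, then $\rho_j$ vanishes and (3) suffices. Otherwise, let $X_0,\dots,X_k$ be the restriction of an optimal partition to $R_j$. Discard three kinds of points:

- those of $X_0$, which number at most $z\le t/8$;
- those in sets $X_i$, $i\ge1$, with $|X_i|<t/(8k)$, which number at most $t/8$;
- those $x\in X_i$, $i\ge1$, with $\delta(x,X_i)>4\,\mathrm{OPT}/t$, which number at most $t/4$.

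At least $\lceil t/2\rceil$ points remain. Let $x\in X_i$ be one of them. At least half of the points $y\in X_i$, and so at least $t/(16k)\ge t/G$ points, satisfy
$$\delta(x,y)\le2\delta(x,X_i)/|X_i|\le64k\,\mathrm{OPT}/t^2.$$
By (3), the claimed bound holds for these $\lceil t/2\rceil$ points. It therefore holds for the $\lceil t/2\rceil$ points closest to $A_j$. □

**Lemma 8.** Let $C\subseteq V$ be nonempty, and let $m$ be the scale with $|C|\le m<2|C|$. Some $c\in A(m)$ satisfies
$$m\,\delta(c,C)\le\kappa\,(\delta(C)+\mathrm{OPT}/k).$$

**Proof:** Let $C'=\{x\in C:\delta(x,C)\le2\delta(C)/|C|\}$. Then $|C'|\ge|C|/2>m/4$. By Proposition 1(a), any $x,y\in C'$ have $\delta(x,y)\le2^{p+1}\delta(C)/|C|^2$.

Let $j$ be the first stage that removes a point $x\in C'$. Then $C'\subseteq R_j$, so $A_j\subseteq A(m)$. Let $c$ be the point of $A_j$ nearest to $x$. If $|R_j|\ge k|C|$, Lemma 7 gives $|C|^2\delta(c,x)\le2^{p+6}\mathrm{OPT}/k$. Otherwise $|C'|\ge|R_j|/G$, and (3) gives $|C|^2\delta(c,x)\le2^{2p+1}\delta(C)$. In both cases the claim follows from Proposition 1(b), which yields
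$$m\,\delta(c,C)\le2^p\big(|C|^2\delta(c,x)+2\delta(C)\big).\qquad\square$$

For empty $C$ we take $m=1$ and any $c\in A(1)$, and the inequality of the lemma still holds.

**Corollary 9.** We have $\mathrm{OPT}\le T\le2^{p+1}\kappa\,\mathrm{OPT}$, and if $T=0$ then step 2 outputs a partition of cost zero. In every frame, every point outside $U$ has a twin in $P_0$.

**Proof:** By Proposition 1(c), the partition defining $T$ costs at most $T$. The upper bound on $T$ follows by applying Lemma 8 to the optimal clusters.

Let $x\notin U$. If $b(x)>B$, use the second case of Proposition 2. Otherwise $x$ was removed at a stage $j$ with $|R_j|>Lm$. Since $\mathrm{OPT}\le T\le krm^2$, Lemma 7 gives
$$\operatorname{dist}(x,A(m))\le2^{p+6}k^2r/L^2=2^pr/B^2\le r/B.$$
So the nearest point of $A(m)$ is a twin of $x$. □

Fix a frame for the next three lemmas. Given $P\supseteq P_0$, call $w\in\mathbb R^V$ *$P$-spread* if $\|w\|_1\le1$ and $|w(y)|\le b(y)/m$ for all $y\notin P$. The following lemma finds one small set that nearly attains the maximum of $Kw$, apart from exceptions of small weight, for all such $w$ at once.

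**Lemma 10.** Let $P\supseteq P_0$ and $\mu\ge\max\{L,|P|\}$. In deterministic time $m^2\,2^{O(\epsilon^{-2}\log^2\mu)}$ one can compute a set $\operatorname{Land}(P)\supseteq P$ of size $\mu^{O(1)}$ such that every $P$-spread $w$ satisfies
$$b\Big(\Big\{x\in V:\ (Kw)(x)>\max_{q\in\operatorname{Land}(P)}(Kw)(q)+6\epsilon\Big\}\Big)\le2\epsilon m.$$

**Proof:** The values of $Kw$ at twins differ by at most $\epsilon$. By Corollary 9, only points of $U$ can belong to the displayed set. They have weight at most $B$, so it suffices to bound their number by $2\epsilon m/B$.

Put $\tau=\lceil\epsilon m/B\rceil$ and $\gamma=\epsilon/(LB)\ge\mu^{-3}$. If $|U|<\tau$, return $P$. Otherwise $\gamma|U|\le\tau\le|U|$.

*Construction.* Let $a$ be a large constant, fixed below. Put
$$\zeta=\mu^{-a},\qquad\sigma=\lceil8a\epsilon^{-2}\ln\mu\rceil.$$
Take the graph of Proposition 4 for a perfect square $N\in[Lm,4Lm]$, and identify $U$ with a subset of its vertices. Write $e_y$ for the unit vector of $y$. For a vertex $v$, let $\mathcal W_v$ consist of all averages of $\sigma$ vectors, with repetition, from
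$$\{0\}\cup\{\pm2e_y:\ y\in P\cup(\Gamma(v)\cap U)\}.$$
Then $|\mathcal W_v|\le D:=(2|P|+2\Delta+1)^\sigma$. For $\hat w\in\mathcal W_v$, let $\operatorname{Top}(\hat w)$ consist of the $\tau$ points of $U$ with the largest values of $K\hat w$, breaking ties by a fixed order. A point *hits* the pair $(v,\hat w)$ if it lies in $\operatorname{Top}(\hat w)$.

For any collection of pairs, some point of $U$ hits at least a $\gamma$ fraction of them. Choose greedily a set $Q'$ of at most $\lceil\gamma^{-1}\ln(4D)\rceil$ points. There are at most $ND$ pairs, so
$$Q'\text{ hits all but at most }N/4\text{ pairs}.\tag{4}$$
Return $\operatorname{Land}(P)=P\cup Q'$.

We have $\ln D=O(a^2\epsilon^{-2}\ln^2\mu)$ and $1/\epsilon\le\mu$, so $|Q'|=O(a^2\mu^7)$. With linear time selection, the construction takes $ND|U|\mu^{O(1)}$ operations. This is within the stated bound.

*Correctness.* Fix a $P$-spread $w$. Move the entry of each $y\notin U\cup P$ to a twin of $y$ in $P_0$. The resulting vector $w'$ has $\|w'\|_1\le1$ and $\|Kw-Kw'\|_\infty\le\epsilon$. Write $w'=w_P+w_U$, with supports in $P$ and $U\setminus P$ respectively. Then $N|w_U(y)|\le H:=4LB\le4\mu^2$ for all $y$.

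For the analysis only, choose a vertex $v$ uniformly at random and put
$$w^v=w_P+\frac N\Delta\sum_{y\in\Gamma(v)\cap U}w_U(y)e_y,$$
counting neighbors with multiplicity. Apply Proposition 4 to the functions $N|w_U(y)|$ and $Nw_U(y)K(x,y)$ of $y$, extended by zero outside $U$. By Chebyshev's inequality, for each $x$,
$$\Pr[\|w^v\|_1>2]\le\zeta^2H^2,\qquad\Pr\big[|(Kw^v)(x)-(Kw')(x)|>\epsilon\big]\le\zeta^2H^2/\epsilon^2.$$

If $\|w^v\|_1>2$, put $\hat w=0$. Otherwise let $\hat w$ be the average of $\sigma$ independent vectors, each equal to $2\operatorname{sign}(w^v(y))e_y$ with probability $|w^v(y)|/2$, and to zero with the remaining probability. In both cases $\hat w\in\mathcal W_v$. In the second case, Hoeffding's inequality shows that $(K\hat w)(x)$ differs from $(Kw^v)(x)$ by more than $\epsilon$ with probability at most $2e^{-\sigma\epsilon^2/8}\le2\mu^{-a}$.

Call $x$ *bad* if $|(K\hat w)(x)-(Kw)(x)|>3\epsilon$. Each point is bad with probability at most
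$$\phi=32\mu^{6-2a}+2\mu^{-a}.$$
Fix the constant $a$ so large that $\phi\,(|Q'|+\mu^3)\le1/2$ for all $\mu\ge2$. Consider three events.

- The pair $(v,\hat w)$ is not hit by $Q'$. By (4), at most $N/4$ vertices occur in such pairs, so this has probability at most $1/4$.
- Some point of $Q'$ is bad. This has probability at most $\phi|Q'|$.
- At least $\epsilon m/B$ points of $U$ are bad. By Markov's inequality this has probability at most $\phi/\gamma\le\phi\mu^3$.

Some outcome avoids all three. Fix it, and take $q\in Q'\cap\operatorname{Top}(\hat w)$. At most $\tau-1<\epsilon m/B$ points of $U$ have a larger value of $K\hat w$ than $q$, and fewer than $\epsilon m/B$ are bad. Every other $x\in U$ satisfies
$$(Kw)(x)\le(K\hat w)(x)+3\epsilon\le(K\hat w)(q)+3\epsilon\le(Kw)(q)+6\epsilon.\qquad\square$$

The algorithm calls this subroutine with $\mu=\max\{L,|P|\}$. Hence
$$|Q|,|J|\le\Lambda_m^{O(1)},\qquad|\mathcal L|\le2^{O(\epsilon^{-2}\log^2\Lambda_m)}.\tag{5}$$

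The next lemma is the reason that packing constraints suffice: an upper bound on the profile at the landmarks gives an upper bound on the cost.

**Lemma 11.** Suppose that $S$ and $C$ fit the frame, $\alpha\ge0$, and $f_S(q)\le f_C(q)+\alpha$ for all $q\in Q$. Then
$$\delta(S)\le\delta(C)+2^p(10\alpha+620\epsilon)\,rm^2.$$

**Proof:** Put $F=f_S-f_C$. The vector $w(y)=b(y)(\mathbf 1_S(y)-\mathbf 1_C(y))/(10m)$ is $P_0$-spread, and $Kw=F/10$. By Lemma 10, $F\le\alpha+60\epsilon$ outside a set of weight at most $2\epsilon m$. Also $F\le5$ everywhere. By (1) and the symmetry of $\delta$,
$$\delta(S)-\delta(C)=2^prm\Big(\sum_{x\in S}b(x)F(x)+\sum_{x\in C}b(x)F(x)\Big).$$
Each of the two sums is at most $5m(\alpha+60\epsilon)+10\epsilon m$. □

The second call to $\operatorname{Land}$ ensures that the list misses no profile.

**Lemma 12.** For every $S$ that fits the frame, some $g\in\mathcal L$ has $|g(q)-f_S(q)|\le33\epsilon$ for all $q\in Q$.

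**Proof:** Let $f$ be the restriction of $f_S$ to $Q$. We claim that $f$ is within $32\epsilon$ of $\operatorname{conv}(Z)$ in the maximum norm. If not, the separation theorem gives $w\in\mathbb R^Q$ with $\|w\|_1=1$ and
$$\langle w,f\rangle>\max_{v\in Z}\langle w,v\rangle+32\epsilon.$$
Extended by zero, $w$ is $Q$-spread. Let $M=\max\{0,\max_{y\in J}(Kw)(y)\}$. As $K$ is symmetric, $\max_{v\in Z}\langle w,v\rangle=5M$. Lemma 10 with $P=Q$, together with $\|Kw\|_\infty\le1$, gives
$$\langle w,f\rangle=\frac1m\sum_{y\in S}b(y)(Kw)(y)\le5(M+6\epsilon)+2\epsilon.$$
This is a contradiction.

So there is a distribution on $Z\subseteq[0,5]^Q$ whose mean is within $32\epsilon$ of $f$. Average $\lceil13\epsilon^{-2}\ln(4|Q|)\rceil$ independent samples from it. By Hoeffding's inequality, a given coordinate deviates from its mean by more than $\epsilon$ with probability at most $1/(2|Q|)$. Some outcome has no such coordinate, and it belongs to $\mathcal L$. □

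In particular, step 5 is well defined. Two sets using the same table entry have profiles within $66\epsilon$ of each other on $Q$. By Lemma 11, their costs differ by at most $1280\cdot2^p\epsilon rm^2$. Thus every candidate satisfies
$$\delta(S_i)\le\mathrm{est}_i\le\delta(S_i)+2^{p+12}\epsilon\,r_im_i^2.\tag{6}$$

**Lemma 13.** Let $(C_0,\dots,C_k)$ be admissible, with $\delta(C_i)\le\mathrm{OPT}$ for all $i\ge1$. If $T>0$, some candidate satisfies
$$\mathrm{est}_i\le\delta(C_i)+O(\epsilon)\,\big(\delta(C_i)+\mathrm{OPT}/k\big)\qquad\text{for all }i\ge1.$$

**Proof:** Choose $m_i$ and $c_i$ for $C_i$ by Lemma 8. Then $m_i\delta(c_i,C_i)\le2\kappa T$. Let $r_im_i^2$ be the least positive multiple of $T/k$ that is at least $m_i\delta(c_i,C_i)$. The triple $(c_i,m_i,r_i)$ is one of the frames of step 3. By Corollary 9,
$$r_im_i^2=O(\delta(C_i)+\mathrm{OPT}/k).\tag{7}$$
Moreover $b_i(C_i)\le|C_i|+\delta(c_i,C_i)/r_i\le2m_i$. So every point of $C_i$ is light or heavy in this frame, and at most $2s$ are heavy.

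Let $C_i'$ be the light part of $C_i$. Consider the iteration of step 4 that chooses these frames, the types of the heavy points of each $C_i$, and the vector $g_i$ given by Lemma 12 for $C_i'$. The partition $(C_0,\dots,C_k)$ yields a valid assignment satisfying (2). Hence Lemma 6 returns an assignment. The light part $S_i'$ of $S_i$ satisfies
$$b_i(S_i')\le(2+7\epsilon)m_i,\qquad f_{S_i'}(q)\le g_i(q)+40\epsilon\le f_{C_i'}(q)+73\epsilon\quad(q\in Q_i).$$

Pair each heavy point $x\in C_i$ with a heavy point $x'\in S_i$ of the same type. Either $x=x'$, or they have a common twin and $|b_i(x)-b_i(x')|\le\epsilon m_i/s\le\epsilon b_i(x)$. In both cases,
$$b_i(x')\le(1+\epsilon)b_i(x),\qquad b_i(x')K_i(q,x')\le b_i(x)K_i(q,x)+3\epsilon b_i(x).$$
Adding the heavy and light parts gives $b_i(S_i)\le(4+9\epsilon)m_i\le5m_i$, so the partition is kept as a candidate. It also gives $f_{S_i}\le f_{C_i}+79\epsilon$ on $Q_i$. Now apply Lemma 11, (6), and (7). □

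Apply Lemma 13 to an optimal partition and sum over $i$. Some candidate has $\sum_i\mathrm{est}_i\le(1+O(\epsilon))\mathrm{OPT}$. By (6), the output costs no more than this.

It remains to bound the running time. Step 1 takes $\sum_jO(|R_j|^2)=O(n^2)$ operations.

There are $\Lambda_m^{O(1)}$ frames of scale $m$. In each, the two calls to $\operatorname{Land}$ and the construction of the list take time $m^22^{O(\epsilon^{-2}\log^2\Lambda_m)}$. The same bound covers all exact evaluations in step 5 for that frame: there is at most one per list vector, and a set that fits has at most $5m$ points. Put $y=\log_2(8n/m)$, so that $m^2=64n^24^{-y}$. By Proposition 3, the total for scale $m$ is at most
$$n^2\,2^{O(\epsilon^{-2}\log^2\Lambda)}\cdot4^{-y}\,2^{O(\sqrt y)}.$$
The values of $y$ are positive and spaced one apart, so the sum of $4^{-y}2^{O(\sqrt y)}$ over all scales is $O(1)$.

If $U$ contains a heavy point, then $m<sB$ and $|U|\le LsB$. Hence a frame has at most $LsB+|P_0|(2s/\epsilon+1)=\Lambda_1^{O(1)}$ types. Since $s=O(\epsilon^{-2}\log\Lambda_1)$, (5) shows that step 4 has $2^{O(k\epsilon^{-2}\log^2\Lambda_1)}$ iterations. Step 2 has $\Lambda_1^{O(k)}$ iterations. Each iteration takes time $n\Lambda_1^{O(1)}$, plus a scan of $k$ lists in step 5. Computing weights, twins, and types takes time $n\Lambda_1^{O(1)}$ in all. By Proposition 3, this work totals $n\,2^{O(\sqrt{\log n})}\,2^{O(k\epsilon^{-2}\log^2\Lambda)}$.

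Rescaling $\epsilon$ by a constant, we obtain our main result.

**Theorem 14.** Fix $p>0$, and let $\delta$ be the $p$th power of a metric. Let $0<\epsilon\le1/2$ and $\Lambda=(k+z)/\epsilon$. A deterministic algorithm computes an admissible partition of cost at most $(1+\epsilon)\mathrm{OPT}$ in time
$$2^{O(\epsilon^{-2}\log^2\Lambda)}\,n^2+2^{O(k\epsilon^{-2}\log^2\Lambda)}\,n^{1+o(1)}\ \le\ 2^{O(k\epsilon^{-2}\log^2\Lambda)}\,n^2.$$

Lemma 13 controls each cluster separately, so other objectives need no further work.

**Corollary 15.** Theorem 14 also holds for the objective $\|(\delta(C_1),\dots,\delta(C_k))\|$, where $\|\cdot\|$ is any monotone, permutation invariant norm that can be evaluated in $k^{O(1)}$ operations.

**Proof:** Normalize so that coordinate vectors have norm 1. In step 5, minimize $\|(\mathrm{est}_i)_i\|$. Let $v$ be the vector of cluster costs of a partition that is optimal for the norm. Comparison with a partition that is optimal for the sum gives $v_i\le\|v\|\le\mathrm{OPT}$, so Lemma 13 applies. The average of the cyclic shifts of $v$ has all entries at least $\mathrm{OPT}/k$. Hence $\|(\mathrm{OPT}/k)\mathbf 1\|\le\|v\|$, and some candidate has $\|(\mathrm{est}_i)_i\|\le(1+O(\epsilon))\|v\|$. Conclude by (6). □

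## 5 A Faster Randomized Algorithm

Only three parts of the algorithm take quadratic time: the anchors, the landmarks, and the table entries. Each can be replaced by sampling.

**Theorem 16.** A randomized algorithm achieves the approximation guarantees of Theorem 14 and Corollary 15, with probability at least $1-1/n$, in time $2^{O(k\epsilon^{-2}\log^2\Lambda)}\,n^{1+o(1)}$.

**Proof:** In step 1, let $A_j$ consist of $\lceil G\ln(6n^2)\rceil$ independent uniform samples from $R_j$, and do not compute $\rho_j$. For a given $x\in R_j$, the sample misses the ball defining $\rho_j(x)$ with probability at most $1/(6n^2)$. As $\sum_j|R_j|\le2n$, property (3) holds throughout with probability at least $1-1/(3n)$. Lemmas 7 and 8 use no other property of the choice of $A_j$. The number of anchors and the number $\Phi$ of frames are now $\Lambda_1^{O(1)}$.

In Lemma 10, put $\xi=1/(6n\Phi)$ and $\mu=\max\{L,|P|,\ln(1/\xi)\}$. Let $Q'$ consist of $\lceil\gamma^{-1}\ln(4D/\xi)\rceil$ independent uniform samples from $U$. The graph and the sets $\mathcal W_v$ are now used only in the analysis. The expected number of pairs that are not hit is at most $N\xi/4$, so (4) fails with probability at most $\xi$. We still have $|Q'|=O(a^2\mu^7)$, and the rest of the proof is unchanged. All $2\Phi$ calls succeed with probability at least $1-1/(3n)$, and (5) holds with $\Lambda_1$ in place of $\Lambda_m$.

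In step 5, use for nonempty $S$ the identity
$$\delta(S)=2^pr\,b(S)^2\,\mathbb E\,K(x,y),$$
where $x,y\in S$ are drawn independently with probabilities proportional to $b$. By Hoeffding's inequality, $\Lambda_1^{O(1)}$ samples per table entry estimate all these expectations within $\epsilon$, with probability at least $1-1/(3n)$. Each stored value is then in error by at most $25\cdot2^p\epsilon rm^2$. Since $1280+25\le2^{11}$, (6) remains true.

The total time is $n\,2^{O(k\epsilon^{-2}\log^2\Lambda_1)}$. Proposition 3 gives the stated bound. □

## 6 Lower Bounds

Both bounds use $p=1$ and distances in $\{1,2\}$, which always form a metric. The first shows that the speedup of Section 5 requires randomness.

**Proposition 17.** For every fixed $\epsilon<1/3$, a deterministic $(1+\epsilon)$-approximation algorithm for the classical metric problem with $k=2$ must evaluate $\Omega(n^2)$ distances.

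**Proof:** In this proof we count each unordered pair once. Answer 1 to every query about two distinct points, and let $q$ be the number of queries. Let $W\ge n^2/4-n/2$ be the number of pairs inside the two output clusters. Give distance 2 to those of them that were not queried, and distance 1 to all other pairs.

On this input the algorithm's output costs at least $2W-q$. The sum of all distances is at most $\binom n2+W\le3W+n/2$, and a random partition costs half of that sum in expectation. Therefore $2W-q\le(1+\epsilon)(3W/2+n/4)$, which gives $q\ge(1-3\epsilon)W/2-n/3$. □

For outliers we use the theorem of Braverman, Ko, Rubinstein, and Weinstein [7]. It gives a constant $\epsilon_0>0$ such that, under ETH, time $n^{\tilde\Omega(\log n)}$ is needed to distinguish $n$-vertex graphs containing an $h$-clique from those in which every $h$ vertices span at most $(1-\epsilon_0)\binom h2$ edges. Here $h$ is part of the input.

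**Proposition 18.** Assume ETH, and let $\gamma>0$. No deterministic algorithm achieves factor $1+\epsilon_0/2$ in time $2^{O(\log^{2-\gamma}(z+2))}n^{O(1)}$, even for $k=1$.

**Proof:** Given a graph, put adjacent vertices at distance 1 and other pairs at distance 2. Allow $z=n-h$ outliers. If there is an $h$-clique, then $\mathrm{OPT}=h(h-1)$. In the other case every set of at least $h$ points costs at least $(1+\epsilon_0)h(h-1)$. The supposed algorithm would distinguish the cases in time $2^{O(\log^{2-\gamma}n)}n^{O(1)}$, contradicting [7]. □
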